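# The Daily Cost of Universal Portfolios over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Vempala showed that a randomized polynomial-time algorithm can earn a $1-\epsilon$ fraction of the wealth of Cover's Universal portfolio. We determine how much work per day this takes when the horizon $T$ is known and long compared with the number of stocks $n$. If the market is fixed in advance, the guarantee can be met with probability $1-\delta$ using $O(nT)+\mathrm{poly}(n,\log T,1/\epsilon,1/\delta)$ arithmetic operations in total. The term $nT$ can even be replaced by the number of nonzero price relatives. If the market reacts to the investor, $O(n^2T)+\mathrm{poly}(n,\log T,1/\epsilon,\log(1/\delta))$ operations suffice. Under the online matrix-vector conjecture, the exponent 2 in this second bound cannot be lowered. The upper bounds assume nothing about the prices, but their additive polynomials have high degree.

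## 1. Introduction

An investor who restores the same proportions among $n$ stocks every morning holds a constant rebalanced portfolio (CRP). Such an investor can profit in a market where no stock does. Suppose one stock is flat, while another triples on odd days and loses two thirds of its value on even days. The even split then grows by a factor of $2\cdot\frac23=\frac43$ every two days.

Cover's UNIVERSAL algorithm [4] competes with the best CRP in hindsight. Over $t$ days, on every market [5],

$$\frac{\text{wealth of UNIVERSAL}}{\text{wealth of the best CRP}}\ \ge\ \frac1{(t+1)^{n-1}}. \tag{1}$$

Its portfolio is an integral over the simplex, and direct evaluation takes time exponential in $n$. Blum and Kalai [2] proposed uniform sampling, which is also exponential in the worst case. Kalai and Vempala [10] sampled portfolios in proportion to their past performance. Their main theorem says that $O(T^2(n+T)\log(nT/\delta)/\epsilon^2)$ samples per day earn $1-\epsilon$ times the wealth of UNIVERSAL with probability $1-\delta$. Including the random walks, the cost is about $n^4(n+T)^{14}$ per day [8].

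We keep this guarantee and reduce the daily cost to its optimal exponent, conditionally so for adaptive markets. The horizon is known throughout.

* **Oblivious markets (Theorem 1).** If the prices are fixed in advance, the total work is linear in the number of nonzero price relatives, plus $\mathrm{poly}(n,\log T,1/\epsilon,1/\delta)$. Over a long horizon, matching UNIVERSAL costs a constant times as much as reading the prices.
* **Adaptive markets (Theorem 2).** If the prices may depend on our portfolios, as the theorem of [10] permits, the total work is $O(n^2T)+\mathrm{poly}(n,\log T,1/\epsilon,\log(1/\delta))$.
* **The gap is real (Theorem 3).** Under the online matrix-vector conjecture [7], no algorithm for adaptive markets takes time $O(n^{2-\alpha}T)+\mathrm{poly}(n,\log T,1/\epsilon)$ with $\alpha>0$. The proof uses an $\epsilon$ that is inverse polynomial in $n$.

In both algorithms, the memory and the number of samples drawn over the *whole* horizon are polylogarithmic in $T$.

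Most work since [10] has sought a weaker guarantee, namely small regret (the logarithm of the best CRP's wealth divided by ours). Soft-Bayes [16] takes $O(n)$ time per day and has regret about $\sqrt{nT}$. Polylogarithmic regret was obtained in [13], and in [17] with a daily cost polylogarithmic in $T$. Jézéquel, Ostrovskii and Gaillard [8] reach regret $O(n\log(n+T))$ in $\tilde O(n^2(n+T))$ time per day. Jouanne, Santoni and Scullin [9] recently reached that order with $O(n^5)$ operations per day, and left open an algorithm that is also cheap in $n$. These algorithms are deterministic, but their guarantees fall short of (1) by a power of $T$ or more. Our guarantee includes (1), up to the factor $1-\epsilon$.

Our algorithm samples rarely. Between rounds of sampling it responds linearly to the market, and the response has a cheap unbiased estimate of rank one. We flatten the sampling distribution slightly and make the response slightly too strong for it. As a result, every market movement that forces new sampling also earns us a surplus. After polylogarithmically many such movements, we are so far ahead of the best CRP that a crude strategy can finish the job.

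Several ingredients are borrowed. Flattened exponential weights are standard [6, 8], and so is updating only when a second-order statistic has grown [1]. Replacing past days by surrogates, and spending negative regret on a restart, appear in [13, 17, 9]. Our surrogate is the self-concordance bound [15], compressed with the sketch of Clarkson and Woodruff [3].

## 2. Notation and Definitions

There are $n\ge2$ stocks and $T\ge2$ days. Day $t$ has a nonzero vector $x_t\in\mathbb R^n_{\ge0}$ of price relatives, and $\mathrm{nnz}$ is the total number of nonzero entries of $x_1,\dots,x_T$. Portfolios lie in the simplex $\Delta$, whose uniform distribution is $\mu$. The CRP $b$ has wealth $P_t(b)=\prod_{s\le t}b\cdot x_s$. An investor who chooses $w_s$ before seeing $x_s$ has wealth $W_t=\prod_{s\le t}w_s\cdot x_s$.

A market is *oblivious* if it is fixed in advance. It is *adaptive* if $x_t$ may depend on $w_1,\dots,w_t$. In the upper bounds, a real arithmetic operation, an elementary function and a uniform random number each cost one step. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm.

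We use four known results.

**Fact A** (see [12]). Linear images of log-concave distributions are log-concave. A log-concave real variable $X$ with $\mathbb EX^2=\sigma^2$ satisfies $\mathbb Ee^{|X|/(\kappa_0\sigma)}\le2$ for an absolute constant $\kappa_0$. In particular $\mathbb E|X|^p=O(\sigma^p)$ for each fixed $p$. If $X\ge0$, its standard deviation is at most its mean.

**Fact B** [11]. Let $F$ be concave and $L$-Lipschitz on a simplex contained in $\Delta$, and given by an evaluation oracle. The density proportional to $e^F$ can be sampled to total variation error $\delta$ in time $\mathrm{poly}(n,\log(2+L),\log(1/\delta))$. By Fact A, its mean and covariance can therefore be estimated to relative accuracy $\zeta$ in every direction, with failure probability $\delta$, in time $\mathrm{poly}(n,\log(2+L),1/\zeta,\log(1/\delta))$.

**Fact C** [3, 14]. Let $Y$ be a fixed matrix with $n$ columns. Form an $m\times n$ matrix $\tilde Y$ by adding each row of $Y$, with a random sign, to a random one of $m$ buckets, all choices being independent. Except with probability $O(n^2/(m\gamma^2))$,
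$$(1-\gamma)Y^\top Y\preceq\tilde Y^\top\tilde Y\preceq(1+\gamma)Y^\top Y.$$

**Fact D** [9, Theorem 1.6]. There is a deterministic portfolio algorithm with $O(n^2)$ memory and $O(n^3)$ operations per day whose regret is $O(n^2\log t)$ on every market of $t\ge2$ days.

The algorithm of [17] could replace Fact D if the exponents below were enlarged.

## 3. Universal portfolios

**Definition 1 (UNIVERSAL).** On day $t+1$, UNIVERSAL holds the mean of the density proportional to $P_t$ on $\Delta$. Its wealth is $U_t=\int P_t\,d\mu$.

We compare our wealth with a potential that is only slightly smaller than $\log U_t$. Fix $0<\epsilon\le1/10$ and put

$$\eta=\frac{\epsilon}{2n\log(T+1)},\qquad\beta=1-\eta,\qquad K=\Big(1-\frac\epsilon T\Big)\Delta+\frac{\epsilon}{nT}\mathbf 1 .$$

For a concave function $F$ on $K$, let $\nu_F$ be the distribution on $K$ with density proportional to $e^{\beta F}$. Let

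$$\Phi(F)=\frac1\beta\log\mathbb E_{b\text{ uniform in }K}\,e^{\beta F(b)} .$$

**Lemma 1.** *If $t\le T$ and $F\ge\log P_t$ on $K$, then $\Phi(F)\ge\log U_t+\log(1-\epsilon)-\epsilon$.*

**Proof.** The affine map from $\Delta$ onto $K$ preserves uniformity and multiplies $P_t$ by at least $(1-\epsilon/T)^t\ge1-\epsilon$. By (1),
$$\int P_t^\beta\,d\mu\ \ge\ U_t(\max P_t)^{-\eta}\ \ge\ U_t^\beta(T+1)^{-\eta n}.$$
Take logarithms and use $\eta n\log(T+1)/\beta\le\epsilon$. ∎

The next lemma supplies the crude strategy that we use once we are far ahead.

**Lemma 2.** *There is a deterministic strategy with regret $O(n^5\log T)$ on every market of at most $T$ days. It takes $O(\mathrm{nnz}+n^3)$ operations and changes its portfolio once every $n^3$ days.*

**Proof.** Group the days into batches of $n^3$. During a batch, hold the current portfolio $w$ of the algorithm in Fact D. Its entries are positive, since that algorithm has finite regret on every market. At the end of the batch, give the algorithm the single vector $\bar x$, the average of $x_t/(w\cdot x_t)$ over the batch.

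We have $w\cdot\bar x=1$. By the arithmetic-geometric mean inequality, every $b\in\Delta$ satisfies
$$\sum_{t\in\text{batch}}\log\frac{b\cdot x_t}{w\cdot x_t}\le n^3\log\frac{b\cdot\bar x}{w\cdot\bar x}.$$
Sum over the batches and apply Fact D. For the analysis, pad the market to at least two complete batches with days $x=\mathbf 1$, which change no wealth. ∎

## 4. An efficient algorithm

Let $M=M_0\,n\log(T+1)/(\epsilon\delta)$, where $M_0$ is a sufficiently large absolute constant. Then $n$, $1/\eta$, $1/\epsilon$ and $1/\delta$ are all at most $M$. We use the following parameters, which we have not optimized:

$$\gamma=M^{-2},\quad\Lambda=M^{-3},\quad\tau=M^{-6},\quad\theta=M^{-30},\quad\zeta=M^{-70},$$
$$N=\lceil M^{68}\rceil,\qquad m=\lceil M^{76}\rceil,\qquad\lambda=1-\eta/2 .$$

Write $\omega(r)=r-\log(1+r)$. The algorithm has an *exact* version and a *sketched* version.

**Definition 2 (Lazy Universal sampler).** Start with $F=0$ and run epochs as follows.

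1. **Sample.** Using Fact B, compute the empirical mean $c\in K$ and empirical covariance $C=\Sigma\Sigma^\top$ of $\nu_F$, with accuracy $\zeta$ and failure probability $\delta/(4N)$. Here $\Sigma$ is $n\times n$. Write $|y|=(y^\top Cy)^{1/2}$.

2. **Choose $A$ and $Z$.** The exact version takes $A=C$ and $Z=\Sigma^\top$. The sketched version takes $A=uu^\top$, where $u$ is $\sqrt n$ times a uniformly random column of $\Sigma$. Its matrix $Z$ has three rows $z_i^\top\Sigma^\top/\sqrt3$, with the $z_i$ uniform on the sphere of radius $\sqrt n$. All these choices are independent.

3. **Trade.** Put $y_t=x_t/(c\cdot x_t)$, and let $G_t$ be the sum of the vectors $y_s$ in this epoch up to day $t$. On day $t$ hold
$$w_t=c+\lambda AG_{t-1},$$
or hold $c$ if this vector is not in $\Delta$. Close the epoch on the first day $t$ on which
$$\|ZG_t\|^2+\sum_s\|Zy_s\|^2\ge\theta^2,$$
where the sum runs over the epoch so far.

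4. **Summarize.** The closing day is a *jump* if $|y_t|>\Lambda$. All other days are *ordinary*. Let $Y$ have the vectors $y_s$ of the epoch's ordinary days as its rows. Let $G$ be their sum and let $H=Y^\top Y$. The exact version takes $\hat H=H$. The sketched version takes $\hat H=\tilde Y^\top\tilde Y/(1+\gamma)$, using Fact C with $m$ buckets. With $v=b-c$, add to $F$ the function
$$Q(b)=\sum_{s\text{ ordinary}}\log(c\cdot x_s)+G\cdot v-\omega\big(\sqrt{v^\top\hat Hv}\big).$$
If the closing day $t$ is a jump, also add $\log(b\cdot x_t)$.

After $N$ epochs, switch permanently to a fresh copy of the strategy of Lemma 2.

The function $\omega$ is convex and increasing on $[0,\infty)$, so $F$ stays concave. The entries of $y_t$ are at most $nT/\epsilon$, so the Lipschitz constant of $F$ is $\mathrm{poly}(nT/\epsilon)$. Thus Fact B always applies. The constant term of $Q$ does not affect $\nu_F$ and need not be computed.

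For an initial run of days in an epoch, with sum $G$, define
$$V=\sum_s|y_s|^2,\qquad\rho^2=|G|^2+V .$$
Call an epoch *good* if the following three conditions hold.

* **(G1)** For every $y\in\mathbb R^n$ and $b\sim\nu_F$, the variable $X=y\cdot(b-c)$ satisfies $|\mathbb EX|\le\zeta|y|$ and $\big|\mathbb EX^2-|y|^2\big|\le\zeta|y|^2$.
* **(G2)** After every day other than the closing day, $\rho<\tau$.
* **(G3)** If the epoch closes, then $(1-2\gamma)H\preceq\hat H\preceq H$.

**Lemma 3.** *With probability at least $1-3\delta/4$, all epochs are good. This holds for the exact version on adaptive markets and for the sketched version on oblivious markets.*

**Proof.** Condition (G1) fails in some epoch with probability at most $\delta/4$. In the exact version, (G2) and (G3) always hold.

Consider the sketched version and condition on the history through Step 1 of an epoch. Imagine that this epoch never closes, and let $t^*$ be the first day with $\rho\ge\tau$. If there is no such day, (G2) holds. Otherwise $t^*$ does not depend on $Z$, because the market is oblivious.

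On day $t^*$, the statistic in Step 3 equals $\frac13\sum_iz_i^\top Jz_i$ for a fixed matrix $J\succeq0$ of trace $\rho^2\ge\tau^2$. This matrix has an eigenvalue of at least $\tau^2/n$. For the statistic to be below $\theta^2$, all three $z_i$ must have component at most $\sqrt{3n}\,\theta/\tau$ in absolute value along the corresponding eigenvector. That has probability $O((\sqrt n\,\theta/\tau)^3)$. Outside this event the epoch closes by day $t^*$, which gives (G2).

The matrix $Y$ does not depend on the signs and buckets of this epoch, so Fact C applies to (G3). Over all epochs, (G2) or (G3) therefore fails with probability
$$N\cdot O\big((\sqrt n\,\theta/\tau)^3+n^2/(m\gamma^2)\big)=O(M^{-2})\le\delta/2 .\qquad∎$$

We record some consequences of goodness. In both versions $\mathbb EA=C$ and $0\preceq A\preceq nC$. Hence, on every day of a good epoch and for every $y$,
$$|y^\top AG_{t-1}|\le n|y|\,|G_{t-1}|\le n\tau|y| . \tag{2}$$

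If $y\ge0$, then $y\cdot b$ is a nonnegative log-concave variable. Fact A and (G1) give $|y|\le2\,y\cdot c$. In particular $|y_t|\le2$.

Apply the same bound and (2) to the coordinate vectors. This shows that $c+\lambda AG_{t-1}$ is nonnegative. Its entries sum to one because $C\mathbf 1=0$, so the alternative in Step 3 is never needed.

Finally, the ordinary days of a good epoch have $\rho\le\tau+\sqrt2\Lambda\le2\Lambda$.

Define the *surplus* as $\log W-\Phi(F)$. It is initially zero. The next two lemmas show how it grows.

**Lemma 4.** *Take an initial run of ordinary days in a good epoch. Define $Q$ for this run using any $\hat H$ with $(1-2\gamma)H\preceq\hat H\preceq H$.*

*(a) $Q(b)\ge\sum_s\log(b\cdot x_s)$ on $K$.*

*(b) Trading on these days and adding $Q$ to $F$ increases the surplus by at least $\eta\rho^2/8+\xi-O(\zeta)$, where*
$$\xi=\frac\lambda2\Big(G^\top(A-C)G-\sum_sy_s^\top(A-C)y_s\Big),\qquad|\xi|\le n\rho^2 .$$

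*(c) The density of $\nu_{F+Q}$ with respect to $\nu_F$ is within $O(\rho)$ of $1$ in $L^2(\nu_F)$.*

**Proof.** Put $r=(v^\top Hv)^{1/2}$ and $\hat r=(v^\top\hat Hv)^{1/2}\le r$.

(a) Let $a_s=y_s\cdot v$, so that $b\cdot x_s=(c\cdot x_s)(1+a_s)$ and $-1<a_s\le r$. Then
$$\sum_s\big(a_s-\log(1+a_s)\big)=\sum_sa_s^2\int_0^1\frac{q\,dq}{1+qa_s}\ \ge\ r^2\int_0^1\frac{q\,dq}{1+qr}=\omega(r)\ge\omega(\hat r).$$
This is (a).

(b) The term $\sum_s\log(c\cdot x_s)$ appears in both $\log W$ and $\Phi$, so we omit it. Let $X=G\cdot v$ and $S=\beta(X-\omega(\hat r))$. The potential increases by $\beta^{-1}\log\mathbb Ee^S$, where the expectation is under $\nu_F$.

By Fact A, (G1) and Minkowski's inequality, each fixed $L^p$ norm of $X$ and of $r$ is $O(\rho)$. Also $\mathbb Ee^{4|X|}=O(1)$. We use the elementary bounds
$$\frac{\hat r^2}2-\frac{\hat r^3}3\le\omega(\hat r)\le\frac{\hat r^2}2,\qquad S\le|X|,\qquad e^S\le1+S+\frac{S^2}2+|S|^3e^{|X|}.$$
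They give
$$\mathbb Ee^S\le1+\beta\,\mathbb EX-\frac\beta2\mathbb E\hat r^2+\frac{\beta^2}2\mathbb EX^2+O(\rho^3).$$
By (G1) and the assumption on $\hat H$, the potential therefore increases by at most
$$\frac\beta2|G|^2-\frac12V+O\big(\zeta+(\gamma+\Lambda)\rho^2\big). \tag{3}$$

For our own wealth, use (2) and the inequality $\log(1+a)\ge a-a^2$ for $|a|\le1/2$:
$$\sum_s\log(1+\lambda y_s^\top AG_{s-1})\ \ge\ \frac\lambda2\Big(G^\top AG-\sum_sy_s^\top Ay_s\Big)-n^2\tau^2V .$$
The right side equals
$$\frac\lambda2\big(|G|^2-V\big)+\xi-n^2\tau^2V. \tag{4}$$

We chose $\lambda$ midway between $\beta$ and $1$. The main terms of (4) thus exceed those of (3) by
$$\frac{\lambda-\beta}2|G|^2+\frac{1-\lambda}2V=\frac\eta4\rho^2 .$$
The errors proportional to $\rho^2$ total $O(M^{-2})\rho^2\le\eta\rho^2/8$. The bound on $|\xi|$ follows from $-C\preceq A-C\preceq nC$.

(c) The density is $e^S/\mathbb Ee^S$. We have $|e^S-1|\le|S|e^{|X|}$, and the right side has $L^2$ norm $O(\rho)$. ∎

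**Lemma 5.** *If a good epoch closes with a jump, then trading on that day and adding $\log(b\cdot x_t)$ to $F+Q$ increases the surplus by $\Omega(\eta\Lambda^2)$.*

**Proof.** Put $a=|y_t|\in(\Lambda,2]$ and $X=y_t\cdot v>-1$. Again we omit $\log(c\cdot x_t)$ from both sides. Let
$$\psi(X)=1+\beta X-(1+X)^\beta .$$
The function $\psi$ is convex, has $\psi(0)=\psi'(0)=0$, and satisfies $\psi''\ge\eta/8$ on $(-1,1]$. Together with the direct bound $\psi(X)\le|X|$, this gives
$$\frac\eta{16}\min(X^2,|X|)\le\psi(X)\le|X| .$$

By Fact A, (G1) and the Paley–Zygmund inequality, $|X|\ge a/2$ with probability $\Omega(1)$ under $\nu_F$. Hence $\mathbb E\psi(X)=\Omega(\eta a^2)$.

Let $\mathbb E'$ denote expectation under $\nu_{F+Q}$. The days before the jump have $\rho<\tau$. By Lemma 4(c) and Cauchy–Schwarz, replacing $\mathbb E$ by $\mathbb E'$ changes the means of $X$ and $\psi(X)$ by $O(\tau a)$. So the potential increases by
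$$\frac1\beta\log\mathbb E'(1+X)^\beta\le\mathbb E'X-\mathbb E'\psi(X)\le O(\tau a)-\Omega(\eta a^2).$$

By (2), our log wealth falls by at most $2n\tau a$. Since $n\tau\le M^{-5}$ and $\eta a\ge M^{-4}$, the surplus increases by $\Omega(\eta a^2)$. ∎

We can now prove the upper bounds. They hold for all $\epsilon,\delta\in(0,1)$, after the algorithm is run with $\epsilon/10$ in place of $\epsilon$.

**Theorem 1.** *On every oblivious market, with probability at least $1-\delta$, the sketched sampler has $W_t\ge(1-\epsilon)U_t$ for all $t\le T$. It uses*
$$O(\mathrm{nnz})+\mathrm{poly}(n,\log T,1/\epsilon,1/\delta)$$
*operations in total and stores $\mathrm{poly}(n,\log T,1/\epsilon,1/\delta)$ numbers. Each portfolio is reported as one scalar $\alpha_t$, with $w_t=c+\alpha_tu$ for stored vectors $c$ and $u$. Writing out all the portfolios costs a further $O(nT)$.*

**Theorem 2.** *On every adaptive market, with probability at least $1-\delta$, the exact sampler has $W_t\ge(1-\epsilon)U_t$ for all $t\le T$. It uses*
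$$O(n^2T)+\mathrm{poly}(n,\log T,1/\epsilon,\log(1/\delta))$$
*operations in total and stores $\mathrm{poly}(n,\log T,1/\epsilon,\log(1/\delta))$ numbers.*

**Proof of Theorems 1 and 2.** Assume that all epochs are good. Let $\rho_e$ and $\xi_e$ refer to the ordinary days of the $e$-th closed epoch.

*The random errors.* In the exact version $\xi_e=0$. In the sketched version, the vectors $u$ affect only our portfolios. They do not affect $F$, the epoch boundaries or goodness. Condition on all other randomness. The $\xi_e$ are then independent with mean zero, and the $\rho_e\le2\Lambda$ are fixed.

Put $\kappa=\eta/(32n^2\Lambda^2)$. Hoeffding's lemma gives
$$\mathbb Ee^{-\kappa\xi_e}\le e^{\kappa^2n^2\rho_e^4/2}\le e^{\kappa\eta\rho_e^2/16}.$$
By the maximal inequality for nonnegative supermartingales, except with probability $e^{-\kappa\epsilon}\le\delta/4$,
$$\sum_{e\le k}\xi_e\ge-\epsilon-\frac\eta{16}\sum_{e\le k}\rho_e^2\qquad\text{for every }k. \tag{5}$$
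We assume (5) from now on.

*Each epoch earns a surplus.* In both versions $\|Zy\|^2\le n|y|^2$ for all $y$. An epoch that closes on an ordinary day therefore has $\rho_e^2\ge\theta^2/n$. An epoch that closes with a jump gains $\Omega(\eta\Lambda^2)$ by Lemma 5, and $\Lambda^2\ge\theta^2/n$. Combine these bounds with Lemma 4(b), inequality (5) and $O(N\zeta)\le\epsilon$. After $k$ closed epochs,
$$\log W-\Phi(F)\ \ge\ \Omega(k\eta\theta^2/n)-2\epsilon . \tag{6}$$
By Lemma 4(a), $F\ge\log P_t$ on $K$ whenever an epoch closes on day $t$.

*Before the switch.* If day $t$ lies inside an epoch, apply Lemma 4 to the days of that epoch so far, with $\hat H=H$. This keeps $F\ge\log P_t$ and lowers the surplus by at most $n\tau^2+O(\zeta)\le\epsilon$. Lemma 1 and (6) now give
$$W_t\ge(1-\epsilon)e^{-4\epsilon}U_t\ge(1-5\epsilon)U_t$$
on every day up to the switch.

*After the switch.* Suppose epoch $N$ closes on day $s$. The surplus in (6) is then $\Omega(M^6)$. By Lemma 1 and (1),
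$$\log W_s\ge\log\max_bP_s(b)+\Omega(M^6)-n\log(T+1)-O(1).$$
From then on, the strategy of Lemma 2 loses $O(n^5\log T)=O(M^5)$ against any CRP. For $M_0$ large enough, it follows that $W_t\ge\max_bP_t(b)\ge U_t$ for every $t>s$.

*Cost.* There are at most $N$ epochs. The function $F$ has at most $2N$ terms, each of which can be evaluated in $O(n^2)$ operations. The work at epoch boundaries and the memory are therefore $\mathrm{poly}(M)$.

On each day, the sketched version computes $y_t$ and updates $G$, $u\cdot G$, $ZG$, the closing statistic and one bucket. This takes time linear in the number of nonzero entries of $x_t$. Its portfolio is $c+\lambda(u\cdot G_{t-1})u$. To test membership in $\Delta$, it compares this scalar coefficient with an interval computed once per epoch. Lemma 2 accounts for the days after the switch, on which we take $u=0$.

The exact version spends $O(n^2)$ operations per day. It can fail only in Step 1. We may therefore define $M$ with $\delta=1/2$ and use the actual $\delta$ only in that step. This gives the logarithmic dependence on $1/\delta$. ∎

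For every constant $k$ we have $(a\log T)^k\le T+\mathrm{poly}(a)$. The factor $\log T$ can thus be removed from both additive terms in the running times.

## 5. The cost of adaptivity

An adaptive market can see the error in our rank-one response and trade against it. We now show that a similar attack defeats every fast algorithm.

In the *online matrix-vector problem*, an algorithm receives a Boolean $L\times L$ matrix and then $L$ Boolean vectors. It must output each product before the next vector arrives. The OMv conjecture [7] says that no randomized algorithm with error probability at most $1/3$ does this in time $O(L^{3-\alpha})$, for any $\alpha>0$. In this section, time is measured in the model for which the conjecture is assumed. Portfolios must be readable in $O(n)$ time.

**Theorem 3.** *Suppose that an algorithm, given $n$, $T$ and $\epsilon$, achieves $W_T\ge(1-\epsilon)U_T$ with probability at least $2/3$ on every adaptive market. If it always runs in time $O(n^{2-\alpha}T)+\mathrm{poly}(n,\log T,1/\epsilon)$ for a constant $\alpha>0$, then the OMv conjecture is false.*

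**Proof.** We may assume $\alpha\le1/2$. We first show how to multiply a Boolean $p\times p$ matrix $B$ by a long stream of vectors, for large $p$. Set
$$n=4p,\quad T=n^k,\quad\phi=n^{-10},\quad\rho=n^{-56},\quad\epsilon=\rho^3,\quad\ell=\frac\rho{n\sqrt T},\quad h=n^{-26}\ell .$$
The constant $k\ge400$ is large enough that the algorithm's additive term and our own polynomial setup costs are $O(T)$. All quantities below may be rounded to $O(\log n)$ bits without affecting the estimates.

*Encoding the matrix.* Define $d=Db\in\mathbb R^{2p}$ by $d_a=b_{2a}-b_{2a-1}$. Under $\mu$, the law of $d$ is unchanged by flipping the sign of any coordinate. For $a\ne a'$, its moments are
$$m_2=\mathbb Ed_a^2=\frac2{n(n+1)},\qquad m_{22}=\mathbb Ed_a^2d_{a'}^2=\frac4{n(n+1)(n+2)(n+3)}\ge n^{-4}.$$

Let $f_i\in\{0,1\}^{2p}$ consist of the $i$-th unit vector of $\mathbb R^p$ followed by the $i$-th row of $B$. On day $i\le p$ present
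$$x_i=\mathbf 1+\phi\,\sigma_iD^\top f_i,\qquad\sigma_i\in\{-1,1\}.$$
To choose the sign, estimate the portfolio of UNIVERSAL to within $\epsilon/n$ by Fact B, obtaining $\hat w_i$. Take $\sigma_i$ with $\sigma_if_i\cdot D(w_i-\hat w_i)\le0$. This ensures $W_p/U_p\le1+O(\epsilon)$.

With $f=\sum_i\sigma_if_i$, we have
$$P_p(b)=1+\phi\,f\cdot d+\frac{\phi^2}2\Big((f\cdot d)^2-\sum_i(f_i\cdot d)^2\Big)+O\big((p\phi)^3\big).$$
By sign symmetry, under the density proportional to $P_p$ and for $i,j\le p$,
$$\mathrm{Cov}(d_i,d_{p+j})=\phi^2\big((m_{22}-m_2^2)\,(f)_i(f)_{p+j}-m_{22}B_{ij}\big)+O\big((p\phi)^3\big), \tag{7}$$
where $(f)_a$ is the $a$-th entry of $f$.

Estimate the mean $c$ and covariance $C$ of $b$ under this density to within $\epsilon$. For a Boolean query $v$, let $q=D^\top(0,v)$. The first term in (7) is a known matrix of rank one, and $\phi^2m_{22}\ge n^{-24}$. So we can recover the integer vector $Bv$ in $O(n)$ time from any approximation of $Cq$ with error $O(n^{-26})$.

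*Queries and corrections.* Every later day has the form $x_t=\mathbf 1+y_t-(y_t\cdot c)\mathbf 1$, so that $b\cdot x_t=1+y_t\cdot(b-c)$. Let $G_t=\sum_{p<s\le t}y_s$. Define the algorithm's deviation from the linear response by
$$e_t=w_t-c-CG_{t-1}.$$

We keep a reference vector $r$, initially zero. Each day we run a test that accepts if $\|e_t-r\|\le h$ and rejects if $\|e_t-r\|\ge2h$. In between, either outcome is allowed.

A Johnson–Lindenstrauss matrix $\Pi$ with $O(\log n)$ rows, stored together with $\Pi C$, implements this test in $O(n\log n)$ time. We redraw $\Pi$ after each rejection. Up to the next rejection, the tested vectors agree with those of a run in which the test always accepts, and that run is independent of $\Pi$. A union bound therefore makes all tests, and all the estimates above, correct except with probability $T^{-10}$.

* If the test accepts, this is a *query day*. Read the next query and take $y_t=\pm\ell q$ with a fair random sign.
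* If the test rejects, this is a *correction day*. Compute $e_t$ in $O(n^2)$ time. Move $r$ a distance $h$ towards $e_t$, obtaining $r'$, and take $y_t=r-r'$.

Suppose that $t$ is a query day and the next test also accepts. Then $w_{t+1}-w_t$ is within $4h$ of $Cy_t$, and dividing by $\pm\ell$ answers the query. If the next test rejects, we answer the query directly in $O(n^2)$ time and charge this to the correction. Every day has $\|y_t\|\le\rho/\sqrt T$.

*Corrections are rare.* Let $X_t=\sum_{p<s\le t}e_s\cdot y_s$. Since $\log(1+a)\le a$,
$$\log\frac{W_t}{W_p}\le\frac12\Big(G_t^\top CG_t-\sum_sy_s^\top Cy_s\Big)+X_t .$$
Suppose $\|G_t\|\le11\rho$. Using $\sum_s\|y_s\|^2\le\rho^2$ and $\|b-c\|\le2$, a second-order expansion gives
$$\log\frac{U_t}{U_p}=\frac12\Big(G_t^\top CG_t-\sum_sy_s^\top Cy_s\Big)+O(\rho^3+\epsilon).$$
So there is an absolute constant $\kappa_1\ge1$ with the following property, where $\epsilon'=\kappa_1\epsilon$. If $X_t<-\epsilon'$ while $\|G_t\|\le11\rho$, then $W_t<(1-\epsilon)U_t$.

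On a query day, $X$ has a mean-zero increment and $r$ is unchanged. On a correction day, $e_t-r'$ is a nonnegative multiple of $r'-r$. Therefore
$$e_t\cdot y_t\le-r'\cdot(r'-r)=-\tfrac12\big(\|r'\|^2-\|r\|^2+h^2\big).$$
If $j$ counts the corrections so far, it follows that
$$\Psi=X+\tfrac12\|r\|^2+\tfrac12jh^2$$
is a supermartingale starting at zero.

Let $G^{\rm q}$ be the sum of $y_s$ over query days, so that $G=G^{\rm q}-r$. For the analysis, stop just before any incorrect test, or when one of the following first occurs:

1. $X<-\epsilon'$;
2. $X+\frac12\|r\|^2\ge100\epsilon'$;
3. $\|G^{\rm q}\|\ge10\rho$;
4. $j\ge T/n$.

Before stopping, $\|r\|^2\le202\epsilon'$. Hence $\|G\|\le11\rho$ up to and including the stopping day. Each day changes $X$ by at most $3\rho/\sqrt T\le\epsilon'$. The stopped process $\Psi+2\epsilon'$ is therefore a nonnegative supermartingale with initial value $2\epsilon'$.

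By the maximal inequality, event 2 has probability at most $1/50$. Event 4 has probability at most $4\epsilon'n/(Th^2)=O(1/n)$. Event 3 has probability at most $1/100$ by Kolmogorov's inequality.

For event 1, consider the adaptive market that follows our simulation until it stops and then presents only $\mathbf 1$. On event 1 the algorithm fails on this market. That event thus has probability at most $1/3$.

Altogether, with probability at least $1/2$, the simulation answers $T/2$ queries with fewer than $T/n$ corrections.

*Accounting.* End a run after $T/2$ queries or $T/n$ corrections, and start a fresh run. A run has at most $T$ days and costs
$$O\big(n^{2-\alpha}T+nT\log n+(T/n)\,n^2\log n\big)=O(n^{2-\alpha}T).$$
The expected number of runs needed for $T$ queries is $O(1)$. The answers are correct whenever the tests and estimates are correct.

Given an $L\times L$ instance, choose $p=\lceil L^{1/k}/4\rceil$, so that $L\le T=O(L)$. Split the matrix into $p\times p$ blocks and run the above procedure on each block. The expected total time is
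$$O\big((L/p)^2\,p^{2-\alpha}L\big)=O(L^{3-\alpha/k}).$$
Markov's inequality and a union bound over the blocks turn this into an algorithm that contradicts the conjecture. ∎

## 6. Conclusion

Over a long, known horizon, a $1-\epsilon$ fraction of the wealth of UNIVERSAL can be earned with high probability at an amortized cost of $O(n)$ per day on oblivious markets and $O(n^2)$ per day on adaptive ones. The first bound is the cost of writing down a portfolio. The exponent in the second is optimal under the OMv conjecture. Theorem 1 also applies to mixing $n$ predictors in data compression or language modeling, when the text does not depend on the algorithm's random choices.

The additive polynomials are far too large for practice, and the optimal running time for $T$ comparable to $n$ remains open. We also do not know whether Theorem 3 holds for constant $\epsilon$, or whether Theorem 1 can have logarithmic dependence on $1/\delta$.
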